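# Quantifying the power lost to selection in inference on estimated spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When spikes are estimated and then tested on the same calcium imaging data, the test must account for selection. Exact selective tests are available for particular statistics and detectors, but little is known about how much power they must give up. We determine the worst-case loss exactly. Consider a linear null hypothesis about a Gaussian mean, any test of level $q$ that ignores selection, and any selection rule. We show that some test of selective level $\alpha$ retains the rejections of the first test, except on an event of probability at most $\rho(\alpha,q)\sim\log(1/\alpha)/\sqrt{4\pi\log(1/q)}$. This holds for all mean vectors simultaneously and in every dimension, and the bound is attained. Consequently, conditioning on selection does not move the detection boundary of any such problem. We give an algorithm that attains the bound to first order by rerunning the detector on a few perturbed data sets, and we extend it to non-Gaussian noise. The result fails for nonlinear null hypotheses: evidence that a spike is present survives selection, but evidence that it is absent need not.

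*Key words:* Calcium imaging; Detection boundary; Ehrhard's inequality; Hypothesis testing; Selective inference.

## 1. Introduction

Calcium imaging records the activity of a neuron indirectly, through a fluorescence trace. A standard model for the trace (Vogelstein and others, 2010) is
$$
Y\sim\mathcal N(c,\sigma^2I_T),\qquad c_t=\gamma c_{t-1}+z_t,\quad t=2,\dots,T. \tag{1.1}
$$
Here $c_t$ is the calcium concentration, $\gamma\in(0,1)$ is a known decay rate, and $z_t\ge0$ is positive when the neuron spikes. An analyst runs a spike detector on $Y$ and then asks whether the activity it reports is real. Since the data suggested the question, the test should control the *selective Type I error*, which is the null probability of rejection given that the hypothesis was selected (Fithian and others, 2014).

Chen, Jewell and Witten (2021) provide such a test for an estimated spike time $\hat\tau$. For a contrast $\nu$ that measures the rise in calcium around $\hat\tau$, their $p$-value is
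$$
\mathbb P_{H_0}\big(\nu^\top Y\ge\nu^\top y\ \big|\ \hat\tau\in\mathcal M(Y),\ \nu^\top Y>0,\ \Pi_\nu^\perp Y=\Pi_\nu^\perp y\big), \tag{1.2}
$$
where $\mathcal M(Y)$ is the set of estimated spikes. They compute (1.2) for an $\ell_0$ detector and assess its power by simulation. They note that the computation may be very hard for other detectors.

The construction also relies on the linearity of the statistic, which reduces the problem to one dimension. Yet the best tests for a spike at an unknown time, or for weak spikes in a few unknown neurons, are nonlinear.

This leaves a basic question. *Suppose that some test, of any form, finds strong evidence of activity when selection is ignored. Does that evidence survive conditioning on the output of an arbitrary detector?* We show that it does.

* **The exact cost of selection.** The worst-case loss of power, over all statistics, detectors, mean vectors and dimensions, equals the loss for a one-dimensional $z$-test that is reported only when significant (Theorem 1). Every detection boundary for a linear null hypothesis therefore holds after selection (Corollary 1).
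* **A test for any detector.** An explicit algorithm, which uses the detector only by calling it, attains this loss to first order (Theorem 2). The number of calls does not depend on $T$.
* **The scope of the result.** A bound of the same order holds for independent observations with bounded likelihood ratios (Theorem 3). No such bound holds for general nonlinear null hypotheses (Proposition 4).

Most exact selective tests concern a linear contrast (Lee and others, 2016; Jewell and others, 2022), or the length of a projection given its direction (Gao and others, 2024). Fithian and others (2014) identify optimal selective tests for a scalar parameter, and Carrington and Fearnhead (2025) gain power by conditioning on less. Conditioning is known to have costs (Kivaranovic and Leeb, 2021; Goeman and Solari, 2024), and the review of Neufeld and others (2026) notes that it can leave almost no power.

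Existing remedies each give something up. Randomization changes the data that the detector sees (Tian and Taylor, 2018; Rasines and Young, 2023). Simultaneous inference drops the conditional guarantee (Jia and others, 2024). Learning the selection event by the bootstrap gives approximate validity (Liu and others, 2022). To our knowledge, it was not known even qualitatively that every testable composite alternative remains testable after arbitrary selection.

Our tools come from Gaussian analysis. Theorem 1 combines a minimax argument with a consequence of Ehrhard's (1983) inequality for convex functions. That consequence was exploited by Gozlan and others (2017), who also credit R. van Handel, and by Paouris and Valettas (2018). Perturbing Brownian motion by a small adapted drift is an idea of Eldan and Lee (2018), refined by Lehec (2016). These papers bound the distribution of one given function. Our problem requires a single test that works for all mean vectors at once.

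Section 2 defines the loss and finds its worst-case value. Section 3 presents the algorithm, and Section 4 treats non-Gaussian noise. Section 5 draws consequences for calcium imaging, and Section 6 discusses limitations. Proofs are in the Appendix.

We take $\sigma$ to be known and rescale so that $\sigma=1$. We write $\mathbb P_c$ and $\mathbb E_c$ for probability and expectation when $Y\sim\mathcal N(c,I_T)$. The projections onto a subspace $V$ and its orthogonal complement are $\Pi_V$ and $\Pi_V^\perp$. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi=1-\Phi$ and $x_q=\Phi^{-1}(1-q)$. All sets and functions are measurable.

## 2. Selective inference for any detector and any statistic

### 2.1 Defining the null hypothesis and the loss

Fix a window $J\subseteq\{2,\dots,T\}$. The hypothesis of no spike in $J$ has the form
$$
H_0:c\in V, \tag{2.1}
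$$
where $V=\{c:c_t=\gamma c_{t-1}\text{ for all }t\in J\}$. The hypothesis $\nu^\top c=0$ tested by (1.2) has the same form, as do hypotheses about several neurons whose traces are stacked in $Y$. From now on, $V$ is any proper linear subspace of $\mathbb R^T$. We write $U=\Pi_VY$ and $X=\Pi_V^\perp Y$. Under $H_0$, the vector $X$ is standard normal on $V^\perp$ and independent of $U$.

Let $S=1$ if the detector leads us to test (2.1), and $S=0$ otherwise. For example, $S$ may indicate that $\mathcal M(Y)$ meets $J$. The detector may be randomized, and we put $a(y)=\mathbb P(S=1\mid Y=y)$. We place no restriction on $a:\mathbb R^T\to[0,1]$.

A test rejects with probability $\psi(y)$. It has *selective level* $\alpha$ if
$$
\mathbb E_c[a(Y)\psi(Y)]\le\alpha\,\mathbb E_c[a(Y)]\qquad\text{for all }c\in V. \tag{2.2}
$$
We compare it with a *naive test of level $q$*, by which we mean any rejection region $R$ such that
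$$
\mathbb P_0(Y\in R\mid U)\le q\quad\text{almost surely}. \tag{2.3}
$$
Every level-$q$ test based on $X$ satisfies (2.3), and Corollary 1 will remove the conditioning on $U$. Define
$$
\mathrm{Loss}_c(\psi)=\mathbb E_c\big[a(Y)\,1(Y\in R)\,\{1-\psi(Y)\}\big]. \tag{2.4}
$$
This is the probability that the hypothesis is selected and the naive test rejects it, but the selective test does not. It controls the conditional power, since
$$
\mathbb P_c(\text{reject}\mid S=1)\ \ge\ \mathbb P_c(Y\in R\mid S=1)-\frac{\mathrm{Loss}_c(\psi)}{\mathbb P_c(S=1)}. \tag{2.5}
$$

### 2.2 The exact cost of selection

The obvious approach is to keep the naive statistic and refer it to its null distribution given selection. This can fail completely. Take $T=2$, $V=\{0\}$ and the statistic $Y_1$, and select when $Y_1\ge2\mu$ or $Y_2\ge3\mu$. Let $c=(\mu,4\mu)$ with $\mu\to\infty$. The selection probability tends to one and the naive $p$-value tends to zero. However, $Y_1\le2\mu$ with probability tending to one, and on that event the conditional $p$-value is at least
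$$
\frac{\bar\Phi(2\mu)}{\bar\Phi(2\mu)+\bar\Phi(3\mu)}\to1 .
$$
Our main result shows that such a failure can always be avoided by another test.

**Theorem 1.** *For $\alpha\in(0,1)$ and $q\in(0,1/2]$, let*
$$
\rho(\alpha,q)=2\Phi\Big(\frac{x_{\alpha q}-x_q}{2}\Big)-1 .
$$
*For every $T$ and every proper subspace $V\subset\mathbb R^T$,*
$$
\max_{R,\,a}\ \min_{\psi}\ \sup_{c\in\mathbb R^T}\ \mathrm{Loss}_c(\psi)=\rho(\alpha,q). \tag{2.6}
$$
*Here $R$ ranges over naive tests of level $q$, $a$ over all selection rules, and $\psi$ over tests of selective level $\alpha$. The maximum is attained when $R$ is a half-space and $a=1_R$.*

We have $\rho(\alpha,q)\le\log(1/\alpha)/(\sqrt{2\pi}\,x_q)$, and for fixed $\alpha$,
$$
\rho(\alpha,q)\sim\frac{\log(1/\alpha)}{\sqrt{4\pi\log(1/q)}}\qquad(q\to0). \tag{2.7}
$$
For instance, $\rho(0.05,10^{-6})\approx0.23$. The decay is slow, but it is already this slow for a single normal observation. Neither a complicated detector nor a high-dimensional statistic makes it worse.

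The proof gives a test that is also valid conditionally on $U$. When $V=\nu^\perp$, the Neyman–Pearson lemma shows that (1.2) gives the most powerful such test against $\nu^\top c>0$. So for every detector, every $q\le1/2$ and every such $c$, the $p$-value $p$ in (1.2) satisfies
$$
\mathbb P_c(S=1,\ p\le\alpha)\ge\mathbb P_c\big(S=1,\ \nu^\top Y\ge x_q\|\nu\|_2\big)-\rho(\alpha,q),
$$
where $S$ indicates the selection event in (1.2).

### 2.3 Detection boundaries

A single selective test can serve all values of $q$.

**Corollary 1.** *Let $p(Y)$ satisfy $\mathbb P_c(p\le q)\le q$ for all $c\in V$ and $q\in(0,1)$. For every selection rule and every $\alpha\in(0,1)$, there is a test of selective level $\alpha$ such that*
$$
\mathbb P_c\big(S=1,\ p\le q,\ \text{no rejection}\big)\le\frac{5\log(2/\alpha)}{\sqrt{\log(1/q)}}\qquad\text{for all }c\in\mathbb R^T,\ q\in(0,1).
$$

Consider a sequence of problems with linear null hypotheses $V_n$ and arbitrary sets of alternatives $\Theta_n$. The following statements are then equivalent.

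1. There are tests whose Type I and Type II errors tend to zero, uniformly over $V_n$ and $\Theta_n$.
2. For every $\alpha$ and every sequence of selection rules, there are tests of selective level $\alpha$ with $\sup_{c\in\Theta_n}\mathbb P_c(S=1,\text{ no rejection})\to0$.

To pass from 1 to 2, set $p=q_n$ when a test of level $q_n\to0$ rejects, and $p=1$ otherwise. For the converse, take $a\equiv1$ and let $\alpha$ decrease slowly.

## 3. Computation of a selective test

The test in Theorem 1 comes from a minimax argument, and it depends on the whole function $a$. We now construct a test that only needs to run the detector.

* In Section 3.1, we turn a suitable perturbation of the data into a selective $p$-value.
* In Section 3.2, we obtain such perturbations by subtracting an adapted drift from a Brownian path.
* In Section 3.3, we choose the drift to match a given naive test.

### 3.1 From a perturbation to a selective $p$-value

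This subsection applies to any statistical model. A *dilution* is a randomized map that takes data $y$ to new data $Y'$ and a weight $W\ge0$, such that under every null distribution
$$
\mathbb E[W\,g(Y')]=\mathbb E[g(Y)]\qquad\text{for all }g\ge0. \tag{3.1}
$$
Informally, $Y'$ is $W$ times more plausible under the null than $Y$ was.

> **Algorithm 1.** *Input:* selected data $y$, a detector, a dilution, and a number of reruns $N$.
>
> 1. Set $Y^{(0)}=y$.
> 2. For $k=1,\dots,N$, apply the dilution to $Y^{(k-1)}$ to obtain $(Y^{(k)},W_k)$, and run the detector on $Y^{(k)}$. If it selects the same hypothesis, stop and return $p_{\rm sel}=\min\{1,(W_1\cdots W_k)^{-1}\}$.
> 3. If no rerun selects the hypothesis, return $p_{\rm sel}=1$.
>
> Each step uses fresh randomness.

**Proposition 1.** *(i) Under every null distribution, $\mathbb P(S=1,\ p_{\rm sel}\le\alpha)\le\alpha\,\mathbb P(S=1)$ for all $\alpha\in(0,1)$.*

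*(ii) Under any distribution, let $\beta=\mathbb P(S=0)$ and $\delta=\sup\{\mathbb Eg(Y')-\mathbb Eg(Y):0\le g\le1-a\}$. Then*
$$
\mathbb P(S=1,\text{ no rerun selects the hypothesis})\le\delta+\beta/N .
$$

Part (ii) is a form of Poincaré recurrence. If the dilution barely changes the true distribution of the data, then the iterates are nearly stationary. They must therefore return to the selection event, however irregular it is. Tests built on a Markov chain started at the data go back to Besag and Clifford (1989). Here the weights allow one successful rerun to yield a small $p$-value.

### 3.2 Dilutions in the Gaussian model

Given $Y$, draw an independent standard Brownian bridge $(B_s^\circ)_{0\le s\le1}$ in $V^\perp$, and set $X_s=sX+B^\circ_s$. Let $u_s\in V^\perp$ be progressively measurable with respect to the filtration generated by $U$ and this path. Define
$$
Y'=Y-\int_0^1u_s\,ds,\qquad W=\exp\Big(\int_0^1u_s^\top dX_s-\frac12\int_0^1\|u_s\|_2^2\,ds\Big). \tag{3.2}
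$$

**Proposition 2.** *If $\int_0^1\|u_s\|_2^2\,ds\le\varepsilon^2$, then (3.2) is a dilution. Moreover, for every $c\in\mathbb R^T$ and every $g:\mathbb R^T\to[0,1]$,*
$$
\Phi^{-1}\big(\mathbb E_c\,g(Y')\big)\le\Phi^{-1}\big(\mathbb E_c\,g(Y)\big)+\varepsilon .
$$

The bound does not depend on $c$. Thus the direction of the perturbation can be learned from the data, provided that it is learned sequentially along the path.

### 3.3 Matching the dilution to a naive test

We need a drift for which $W$ is large on $R$ and never much smaller than one elsewhere. Let $q<1/4$. Choose $F\ge0$ with $\mathbb E_0[F(Y)\mid U]\le1$ and $F\ge1/q$ on $R$. The choice $F=1_R/q$ is always available. With $\xi$ standard normal on $V^\perp$, let
$$
m(s,x)=q+q\,\mathbb E_\xi F\big(U+x+\sqrt{1-s}\,\xi\big),\qquad M_s=m(s,X_s).
$$
Let $\zeta$ be the first time at which $M_s=1/2$, with $\zeta=1$ if there is none. Define
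$$
G_s=\Phi^{-1}(M_{s\wedge\zeta}),\qquad
v_s=\frac{\nabla_xm(s,X_s)}{\varphi(G_s)}\,1(s<\zeta),\qquad
u_s=\varepsilon\,v_s\exp\Big(-\frac12\int_0^s\|v_r\|_2^2\,dr\Big). \tag{3.3}
$$
The process $\Phi^{-1}(M_s)$ is familiar from stochastic approaches to Gaussian isoperimetry (Barthe and Maurey, 2000; Eldan, 2015).

**Proposition 3.** *The drift (3.3) satisfies $\int_0^1\|u_s\|_2^2\,ds\le\varepsilon^2$. Its weight satisfies*
$$
\log W\ge\varepsilon x_{2q}-\frac{\varepsilon^2}2\ \text{ almost surely on }\{Y\in R\},\qquad
\log W\ge-\frac{\varepsilon\log2}{x_{2q}}-\frac{\varepsilon^2}2\ \text{ always}.
$$

**Theorem 2.** *Let $R$ be a naive test of level $q<1/4$, and let $\alpha\in(0,1)$. Suppose that $N\ge1$ satisfies $\eta:=2N\log(2/\alpha)/x_{2q}^2\le1$. Run Algorithm 1 with (3.2)–(3.3) and $\varepsilon=(1+\eta)\log(1/\alpha)/x_{2q}$, and reject when $p_{\rm sel}\le\alpha$.*

*For every detector, this test has selective level $\alpha$. For every $c\in\mathbb R^T$, with $\beta=\mathbb P_c(S=0)$,*
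$$
\mathrm{Loss}_c\ \le\sup_{w\le\Phi^{-1}(\beta)}\{\Phi(w+\varepsilon)-\Phi(w)\}+\frac\beta N\ \le\ \frac{(1+\eta)\log(1/\alpha)}{\sqrt{2\pi}\,x_{2q}}+\frac1N . \tag{3.4}
$$
*In particular, if $\alpha$ is fixed, $q\to0$ and $N=\lfloor x_{2q}^{3/2}\rfloor$, then the loss is at most $\{1+o(1)\}\rho(\alpha,q)$, uniformly in $T$, $V$, $R$, $c$ and the detector.*

Thus $O\{\log^{3/4}(1/q)\}$ calls to the detector achieve, to first order, the same worst-case loss as a complete description of it. The first bound in (3.4) also shows that the loss tends to zero as the detection probability tends to one.

When $F$ depends only on $\nu^\top y$ for some $\nu\in V^\perp$, the perturbed data lie on the line through $y$ in direction $\nu$. This is the line studied by Chen, Jewell and Witten (2021). When $F$ is a Bayes factor over spike templates $\theta_j\in V^\perp$ with prior weights $\pi_j$, the drift is explicit, because
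$$
m(s,x)=q+q\sum_j\pi_j\exp\big(\theta_j^\top x-s\|\theta_j\|_2^2/2\big).
$$
Proposition 2 applies to every adapted drift of bounded energy, including piecewise constant ones. Such an approximation to (3.3) leaves the $p$-value exactly valid and can affect only its power.

## 4. Selective tests under non-Gaussian noise

Now let $Y_1,\dots,Y_T$ be independent, with values in standard Borel spaces and with known laws $P_{01},\dots,P_{0T}$ under the null. For $\Gamma\ge1$, let $\mathcal P_\Gamma$ be the set of product laws $\bigotimes_tP_t$ such that
$$
1/\Gamma\le dP_t/dP_{0t}\le\Gamma\qquad\text{for every }t.
$$
Selective level and loss are defined as in (2.2) and (2.4).

**Theorem 3.** *Let $R$ have null probability at most $q$, where $\Lambda:=\log\{1/(2q)\}\ge4\log(2/\alpha)$. There is an explicit dilution, not depending on $\Gamma$ or the detector, for which Algorithm 1 with $N=\lceil\Lambda/\log(2/\alpha)\rceil$ has selective level $\alpha$ and*
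$$
\sup_{P\in\mathcal P_\Gamma}\mathrm{Loss}_P\le\frac{5\,\Gamma^{3/2}\log(2/\alpha)}{\sqrt\Lambda}\qquad\text{for every }\Gamma\ge1 .
$$

The dilution passes through the observations in order and occasionally replaces one. Appendix A.7 gives the construction.

The theorem covers the null $c=0$ against uniformly bounded signals in Laplace, logistic or Student noise, because these log densities are Lipschitz. It can also be applied conditionally. For example, given $|Y_1|,\dots,|Y_T|$, it converts any sign-flip test into a selective test that is valid for all independent symmetric errors. Some restriction on the alternatives is needed: if $a=1_R$ and $P=P_0(\cdot\mid R)$, then every valid test has loss at least $1-\alpha$.

Theorem 3 also implies Talagrand's (1989) convolution inequality. Let $P_0$ be uniform on $\{-1,1\}^T$. Let $f_\kappa$ be the result of applying the noise operator with correlation $\kappa\in(0,1)$ to a probability density. Then $f_\kappa$ is a mixture of densities from $\mathcal P_\Gamma$, with $\Gamma=1/(1-\kappa)$. Take $R=\{f_\kappa\ge s\}$, $a=1_R$, $q=1/s$ and $\alpha=1/2$. For $s\ge512$ we obtain
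$$
\tfrac12\,s\,P_0(f_\kappa\ge s)\le\mathbb E_0[f_\kappa1_R(1-\psi)]\le\frac{5\,\Gamma^{3/2}\log4}{\sqrt{\log(s/2)}} .
$$
This inequality is known. Lu and others (2026) proved it with a power coupling, following Chen (2025). Shaposhnikov (2026) gave a martingale proof with a better constant, and Marsh (2026) treated finite state spaces. Theorem 3 adds one explicit test that serves all alternatives and all selection rules.

## 5. Application to calcium imaging

### 5.1 A spike at an unknown time

For $t\in J$, let $\theta_t$ be the projection onto $V^\perp$ of the unit spike response $(\gamma^{i-t}1(i\ge t))_{i\le T}$. Under (1.1), $\Pi_V^\perp c=\sum_{t\in J}z_t\theta_t$.

Let $D$ be the matrix that maps $c$ to $(z_t)_{t\in J}$. The Gram matrix of the $\theta_t$ is $(DD^\top)^{-1}$. Its entries are nonnegative, because $DD^\top$ is positive definite with nonpositive off-diagonal entries. Hence $\theta_t^\top Y/\|\theta_t\|_2$ has mean at least $z_t\|\theta_t\|_2$.

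Apply Corollary 1 to $p=|J|\min_{t\in J}\bar\Phi(\theta_t^\top Y/\|\theta_t\|_2)$. For any detector, the probability that $J$ is selected but not confirmed tends to zero whenever
$$
\max_{t\in J}z_t\|\theta_t\|_2-\sqrt{2\log|J|}\to\infty .
$$
This is the usual threshold for a scan without selection. It requires no separation between spikes and no choice of bandwidth.

### 5.2 Weak spikes in a few of many neurons

Suppose that $n$ neurons yield independent standardized contrasts at the onset of a stimulus. Each neuron responds with probability $n^{-b}$, where $1/2<b<1$. Its contrast has mean $\sqrt{2r\log n}$ if it responds, and mean zero otherwise. Without selection, both errors can be made to vanish if $r>r^*(b)$, and all tests are asymptotically powerless if $r<r^*(b)$ (Ingster, 1997; Donoho and Jin, 2004). Here
$$
r^*(b)=\begin{cases}b-1/2,& b\le3/4,\\ (1-\sqrt{1-b})^2,& b>3/4.\end{cases}
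$$

Now suppose that this population is tested only because some algorithm flagged it on the same data. The bound in Corollary 1 is uniform in $c$, so it can be averaged over the random set of responders. For every $r>r^*(b)$, some selective test therefore has conditional power tending to one, provided that the selection probability stays bounded away from zero.

The standard alternatives do not reach this boundary. A test based on the length of the vector of contrasts is powerless for $b>1/2$, even without selection. Spending a fraction $f$ of the information on selection and testing on the remainder requires $r\ge r^*(b)/(1-f)$.

### 5.3 Certifying the absence of a spike

One may also wish to confirm a detector's report that a population was silent. The null hypothesis is then that some neuron fired, and this is not a linear hypothesis.

**Proposition 4.** *Fix $q\in(0,1/2)$. Let $Y\sim\mathcal N(c,I_n)$ and $\mu=\sqrt{2\log n}+x_q$. Consider $H_0:c\in\{\mu e_1,\dots,\mu e_n\}$, where the $e_i$ are the coordinate vectors. Let $R=\{y:\max_iy_i\le\sqrt{2\log n}\}$ and $a=1_R$.*

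*Then $R$ has level $q$, and its power against $c=0$ tends to one as $n\to\infty$. However, every test of selective level $\alpha$ has conditional power at most $\alpha+o(1)$ against $c=0$.*

Here $q$ is arbitrarily small and selection is almost certain, yet conditioning removes all of the evidence. Theorem 1 therefore does not extend to arbitrary null hypotheses.

## 6. Discussion

### 6.1 Rare selection events

Our bounds concern a joint probability. By (2.5), they control conditional power when the selection probability is large compared with $\rho(\alpha,q)$. Some restriction of this kind is unavoidable: if the selection event is a sufficiently small ball, no test has conditional power appreciably above $\alpha$. This favors conditioning on the detection of a spike in a window, since detection at one exact time can be rare even for a real spike.

### 6.2 Other null hypotheses

We have not treated Gaussian noise of unknown variance, or permutation tests. Convex null hypotheses, such as an upper bound on the largest spike amplitude, lie between Theorem 1 and Proposition 4. We do not know which of them admit a dimension-free bound.

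### 6.3 Implementation

Theorem 2 counts calls to the detector. Evaluating $m$ is cheap for the Bayes factors of Section 3.3 when there are few templates, but it may be expensive for a general rejection region. The test is also randomized, and we have not studied its performance on recorded data.

## Appendix

### A.1 Proof of Theorem 1

We begin with some facts about normal quantiles. The hazard $\mathrm{hz}=\varphi/\bar\Phi$ is increasing, satisfies $\mathrm{hz}(x)>x$, and is asymptotic to $x$ as $x\to\infty$. Differentiating $\bar\Phi(x_{e^{-s}})=e^{-s}$ gives
$$
x_{\alpha q}-x_q=\int_{\log(1/q)}^{\log(1/q)+\log(1/\alpha)}\frac{ds}{\mathrm{hz}(x_{e^{-s}})}\le\frac{\log(1/\alpha)}{\mathrm{hz}(x_q)} . \tag{A.1}
$$
It follows that $\rho(\alpha,q)$ is increasing in $q$, and that (2.7) and the bound preceding it hold.

We use two published results.

* *Ehrhard's inequality* (Ehrhard, 1983). For the standard Gaussian measure $P$, nonempty convex sets $A$ and $B$, and $\lambda\in(0,1)$,
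$$
\Phi^{-1}\{P(\lambda A+(1-\lambda)B)\}\ge\lambda\Phi^{-1}\{P(A)\}+(1-\lambda)\Phi^{-1}\{P(B)\}.
$$
* *The minimax theorem* (Sion, 1958). Suppose that a function on a product of two compact convex subsets of topological vector spaces is affine and continuous in each argument. Then its min–max equals its max–min.

In the next two lemmas, $X$ is a standard normal vector and
$$
L(x)=\sum_j\pi_j\exp(\theta_j^\top x-\|\theta_j\|_2^2/2)
$$
is a finite mixture with $\pi_j\ge0$, $\sum_j\pi_j=1$ and all $\theta_j\ne0$.

**Lemma 1.** *There are a standard normal variable $Z$ and a strictly increasing convex function $k$ such that $L(X)=e^{k(Z)}$ almost surely. For every interval $I$ of length $\Delta$,*
$$
\mathbb E[L(X)1(Z\in I)]\le2\Phi(\Delta/2)-1 .
$$

*Proof.* The first assertion is the observation used by Gozlan and others (2017). The function $\log L$ is convex, real analytic and unbounded above. Its level sets are therefore null, and its distribution function is continuous and strictly increasing on $(t_0,\infty)$, where $t_0=\inf\log L$. Hence
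$$
g(t)=\Phi^{-1}\{\mathbb P(\log L(X)\le t)\}
$$
is an increasing bijection from $(t_0,\infty)$ to $\mathbb R$.

The sets $A_t=\{\log L\le t\}$ are convex, and $\lambda A_t+(1-\lambda)A_{t'}\subseteq A_{\lambda t+(1-\lambda)t'}$. By Ehrhard's inequality, $g$ is concave. Take $Z=g(\log L(X))$ and $k=g^{-1}$.

Since $\mathbb EL(X)=1$, the function $f=\varphi e^k$ is a probability density. Let $w$ be the midpoint of $I$. Then $f(w+x)+f(w-x)=2\varphi(x)h(x)$, where
$$
h(x)=\tfrac12e^{-w^2/2}\big\{e^{k(w+x)-wx}+e^{k(w-x)+wx}\big\}.
$$
The function $h$ is even and convex, so it is nondecreasing on $[0,\infty)$. Also $\mathbb Eh(|Z|)=1$. A nondecreasing function and a nonincreasing function of $|Z|$ have nonpositive covariance. Therefore
$$
\mathbb E[L(X)1(Z\in I)]=\int_If=\mathbb E\big[h(|Z|)\,1(|Z|\le\Delta/2)\big]\le\mathbb P(|Z|\le\Delta/2).\qquad\square
$$

**Lemma 2.** *Let $0\le b\le1$ and $q'=\mathbb Eb(X)\le q$. Let $\lambda=\inf\{l\ge0:\mathbb E[b\,1(L>l)]\le\alpha q'\}$. Then*
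$$
\mathbb E[b\,1(L>\lambda)]=\alpha q'\qquad\text{and}\qquad\mathbb E[L\,b\,1(L\le\lambda)]\le\rho(\alpha,q).
$$

*Proof.* We may assume $q'>0$. The equality holds because $L(X)$ has no atoms. By Lemma 1, $\{L>\lambda\}=\{Z>w\}$ almost surely for some $w$. Since $\bar\Phi(w)\ge\alpha q'$, we have $w\le x_{\alpha q'}$.

Put $g_1=b\,1(Z\le w)$ and $g_2=1(x_{q'}\le Z\le x_{\alpha q'})$. Both have mean $(1-\alpha)q'$. Moreover, $g_2-g_1\ge0$ when $Z\ge x_{q'}$, and $g_2-g_1\le0$ when $Z<x_{q'}$. Since $L$ increases with $Z$,
$$
\mathbb E[L(g_2-g_1)]=\mathbb E\big[(L-e^{k(x_{q'})})(g_2-g_1)\big]\ge0 .
$$
Lemma 1 now gives $\mathbb E[Lg_1]\le\mathbb E[Lg_2]\le\rho(\alpha,q')\le\rho(\alpha,q)$. $\square$

*Upper bound.* Fix $R$ and $a$, and put $b=a1_R$. Let $\Psi$ be the set of $\psi\in L^\infty(\mathbb P_0)$ such that $0\le\psi\le1$ and
$$
\mathbb E_0[b(\psi-\alpha)\mid U]\le0\quad\text{almost surely}.
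$$
The law of $Y$ given $U$ is the same for all $c\in V$, and $b\le a$. So for $\psi\in\Psi$, the test $\psi1_R$ has selective level $\alpha$, even conditionally on $U$. Its loss is $\mathbb E_c[b(1-\psi)]$.

The constraint defining $\Psi$ says that $\mathbb E_0[b(\psi-\alpha)h(U)]\le0$ for all bounded $h\ge0$. Hence $\Psi$ is convex and weak-$*$ compact. The loss is affine and weak-$*$ continuous in $\psi$, because $d\mathbb P_c/d\mathbb P_0\in L^1(\mathbb P_0)$.

Take $c_1,\dots,c_K\notin V$ and a prior $\pi$ on these points. Under $\sum_j\pi_j\mathbb P_{c_j}$, the law of $X$ given $U=u$ has a density $L_u$ with respect to the standard normal law on $V^\perp$. This density is a mixture of the form above, with $\theta_j=\Pi_V^\perp c_j\ne0$ and with the posterior weights given $U=u$.

By (2.3), Lemma 2 applies to $L_u$ and $x\mapsto b(u+x)$ for almost every $u$. The threshold $\lambda(u)$ is measurable, since its defining infimum can be taken over the rationals. Thus $\psi=1\{L_U(X)>\lambda(U)\}$ belongs to $\Psi$. Averaging over $U$ gives
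$$
\sum_j\pi_j\,\mathbb E_{c_j}[b(1-\psi)]\le\rho(\alpha,q).
$$

The prior was arbitrary. By the minimax theorem, a single $\psi\in\Psi$ has loss at most $\rho(\alpha,q)$ at all of $c_1,\dots,c_K$. By compactness and the finite intersection property, a single $\psi\in\Psi$ does so at all $c\notin V$. The loss is continuous in $c$, so the bound holds on $V$ as well.

*Lower bound.* Let $e\in V^\perp$ be a unit vector, $R=\{y:e^\top y\ge x_q\}$ and $a=1_R$. A test of selective level $\alpha$ has $\mathbb E_0[a\psi]\le\alpha q$. Take $c=\mu e$ with $\mu=(x_q+x_{\alpha q})/2>0$. The Neyman–Pearson lemma gives $\mathbb E_c[a\psi]\le\bar\Phi(x_{\alpha q}-\mu)$. Hence
$$
\mathrm{Loss}_c(\psi)\ge\bar\Phi(x_q-\mu)-\bar\Phi(x_{\alpha q}-\mu)=\rho(\alpha,q).\qquad\square
$$

### A.2 Proof of Corollary 1

For $q<1/2$ we have $\log\{1/(2q)\}=\int_0^{x_q}\mathrm{hz}(x)\,dx\le\mathrm{hz}(x_q)^2$. So (A.1) gives
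$$
\rho(\alpha,q)\le\frac{\log(1/\alpha)}{\sqrt{2\pi\log\{1/(2q)\}}}. \tag{A.2}
$$
For $j\ge1$, let $q_j=\exp(-2\cdot4^j)$, and define
$$
a_j=a\,1(q_{j+1}<p\le q_j),\qquad R_j=\{p\le q_j\}\cap\{\mathbb P_0(p\le q_j\mid U)\le\sqrt{q_j}\}.
$$
Then $R_j$ is a naive test of level $\sqrt{q_j}$. Let $\psi_j$ be the test that Theorem 1 supplies for $R_j$ and $a_j$. Use $\psi_j$ when $q_{j+1}<p\le q_j$, and do not reject when $p>q_1$. The event $p=0$ is null under every $\mathbb P_c$. Summing (2.2) over $j$ shows that the combined test has selective level $\alpha$.

For any $c$, the law of $U$ is the same as under the null mean $\Pi_Vc$. Markov's inequality therefore gives $\mathbb P_c(p\le q_j,\ Y\notin R_j)\le\sqrt{q_j}$. By (A.2), the probability of selection without rejection on the $j$th shell is at most
$$
\rho(\alpha,\sqrt{q_j})+\sqrt{q_j}\le2^{-j-1}\log(1/\alpha)+2^{-j-1}\log2=2^{-j-1}\log(2/\alpha).
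$$
If $q_{i+1}<q\le q_i$, summing over $j\ge i$ gives $2^{-i}\log(2/\alpha)$, and $2^{-i}\le\sqrt{8/\log(1/q)}$. If $q>q_1=e^{-8}$, the claimed bound exceeds one. $\square$

### A.3 Proof of Proposition 1

(i) Run Algorithm 1 with $n$ reruns from $y$. Let $E_n$ be the product of the weights at the first successful rerun, and let $E_n=0$ if there is none. Let $e_n(y)$ be its expectation, with $e_0=0$. Then $e_n\ge e_{n-1}$, and conditioning on the first step gives
$$
e_n(y)=\mathbb E\big[W\{a(Y')+(1-a(Y'))e_{n-1}(Y')\}\ \big|\ Y=y\big].
$$
Under a null distribution, (3.1) yields $\mathbb Ee_n=\mathbb Ea+\mathbb E[(1-a)e_{n-1}]$. In particular $\mathbb Ee_n\le n<\infty$, and
$$
\mathbb Ee_N\le\mathbb Ea+\mathbb E[(1-a)e_N].
$$
Rearranging gives $\mathbb E[SE_N]=\mathbb E[ae_N]\le\mathbb Ea$. Since $p_{\rm sel}\le\alpha$ exactly when $E_N\ge1/\alpha$, Markov's inequality proves (i).

(ii) Continue the chain without stopping. Let $S_0=S$, and let $S_k$ indicate selection on $Y^{(k)}$. For $n\ge1$, put
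$$
g_n(y)=\mathbb P(S_0=\dots=S_{n-1}=0\mid Y^{(0)}=y),\qquad f_n=\mathbb Eg_n(Y).
$$
Then $0\le g_n\le1-a$ and $f_1=\beta$. By the Markov property,
$$
\mathbb P(S_0=1,\ S_1=\dots=S_n=0)=\mathbb Eg_n(Y')-f_{n+1}\le\delta+f_n-f_{n+1}.
$$
The left side is nonincreasing in $n$. Averaging over $n=1,\dots,N$ proves (ii). $\square$

### A.4 Proof of Proposition 2

Fix $c$ and put $\theta=\Pi_V^\perp c$. Under $\mathbb P_c$, the process $B_s=X_s-s\theta$ is a standard Brownian motion on $V^\perp$, independent of $U$. Let $\tau=\int_0^1\|u_s\|_2^2\,ds\le\varepsilon^2$ and
$$
\mathcal E=\exp\Big(\int_0^1u_s^\top dB_s-\tau/2\Big).
$$
Novikov's condition holds. By Girsanov's theorem, under the measure $\mathcal E\,d\mathbb P_c$ the process $B_s-\int_0^su_r\,dr$ is a standard Brownian motion independent of $U$, and the law of $U$ is unchanged. Since $Y'=U+\theta+B_1-\int_0^1u_s\,ds$, we obtain
$$
\mathbb E_c[\mathcal E\,g(Y')]=\mathbb E_c\,g(Y). \tag{A.3}
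$$
For $c\in V$ we have $\mathcal E=W$, which proves (3.1).

Now let $\xi\sim\mathcal N(0,1)$ be independent of everything else, and put
$$
I=\int_0^1u_s^\top dB_s+\sqrt{\varepsilon^2-\tau}\;\xi .
$$
Integrating out $\xi$ gives $\mathbb E_ce^{\lambda I}=e^{\lambda^2\varepsilon^2/2}$ for all real $\lambda$, so $I\sim\mathcal N(0,\varepsilon^2)$. In the same way, (A.3) gives $\mathbb E_c\,g(Y)=\mathbb E_c[e^{I-\varepsilon^2/2}g(Y')]$.

Suppose that $\mathbb E_c\,g(Y')=\Phi(w)$. Among $[0,1]$-valued random variables with this mean, $1(I\le\varepsilon w)$ has the smallest expectation against $e^{I-\varepsilon^2/2}$. Hence $\mathbb E_c\,g(Y)\ge\Phi(w-\varepsilon)$. $\square$

### A.5 Proof of Proposition 3

The laws of $(U,(X_s)_{s\le1})$ under different values of $c$ are mutually absolutely continuous, so we may work under $\mathbb P_0$. There,
$$
M_s=q+q\,\mathbb E_0[F(Y)\mid U,(X_r)_{r\le s}]
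$$
is a continuous martingale on $[0,1]$, with $dM_s=\nabla_xm(s,X_s)^\top dX_s$. It satisfies $M_s\ge q$ and $M_0\le2q<1/2$. Thus $-x_q\le G_s\le0$ and $G_0\le-x_{2q}$.

Let $A_s=\int_0^s\|v_r\|_2^2\,dr$. This is finite at $s=1$, since $M$ has finite quadratic variation and $\varphi(G_s)\ge\varphi(x_q)$. Then
$$
\int_0^1\|u_s\|_2^2\,ds=\varepsilon^2(1-e^{-A_1})\le\varepsilon^2 .
$$
The first two derivatives of $\Phi^{-1}$ at $\Phi(G)$ are $1/\varphi(G)$ and $G/\varphi(G)^2$. Itô's formula therefore gives
$$
dG_s=v_s^\top dX_s+\tfrac12G_s\,dA_s,\qquad d\big(G_se^{-A_s/2}\big)=e^{-A_s/2}\,v_s^\top dX_s .
$$
Consequently,
$$
\int_0^1u_s^\top dX_s=\varepsilon\big(G_1e^{-A_1/2}-G_0\big). \tag{A.4}
$$

If $Y\in R$, then $M_1>1$. So $M$ reaches $1/2$, $G_1=0$, and (A.4) is at least $\varepsilon x_{2q}$. In every case, (A.4) is at least $-\varepsilon(x_q-x_{2q})$, and $x_q-x_{2q}\le(\log2)/x_{2q}$ by (A.1). Subtracting $\varepsilon^2/2$ gives both bounds almost surely.

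On the null set of paths where these identities fail, define $(Y',W)=(Y,1)$. This does not affect Proposition 2, and the second bound then holds everywhere. $\square$

### A.6 Proof of Theorem 2

Validity follows from Propositions 1(i) and 2.

Write $x=x_{2q}$ and $\ell_0=\log(1/\alpha)$, so that $\varepsilon\le2\ell_0/x$. By Proposition 3, almost surely on $\{Y\in R\}$ and for every $k\le N$,
$$
\log(W_1\cdots W_k)\ge\varepsilon x-N\varepsilon\Big(\frac{\log2}{x}+\frac\varepsilon2\Big)
\ge(1+\eta)\ell_0-\frac{2N\ell_0(\log2+\ell_0)}{x^2}=\ell_0 .
$$
So on $\{Y\in R\}$, the test rejects as soon as any rerun selects the hypothesis. Proposition 1(ii) gives $\mathrm{Loss}_c\le\delta+\beta/N$.

If $0\le g\le1-a$, then $\mathbb E_c\,g(Y)\le\beta$. Proposition 2 therefore gives
$$
\delta\le\sup_{w\le\Phi^{-1}(\beta)}\{\Phi(w+\varepsilon)-\Phi(w)\}\le\frac{\varepsilon}{\sqrt{2\pi}},
$$
which proves (3.4). For $N=\lfloor x^{3/2}\rfloor$ we have $\eta\to0$ and $1/N=o(1/x)$. The last assertion follows from (2.7) and $x\sim\sqrt{2\log(1/q)}$. $\square$

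### A.7 Proof of Theorem 3

*Construction.* Let $\ell=\log(2/\alpha)$ and $r=2\ell/\Lambda\le1/2$. Let
$$
M_t(y_1,\dots,y_t)=q+P_0(Y\in R\mid Y_1=y_1,\dots,Y_t=y_t),
$$
defined by integrating out the later coordinates. Given $Y_1,\dots,Y_{t-1}$, put
$$
h_t(x)=\Big\{\frac{M_t(Y_1,\dots,Y_{t-1},x)}{M_{t-1}}\Big\}^{1/2},\qquad H_t=1-\int h_t\,dP_{0t}.
$$
Since $\int h_t^2\,dP_{0t}=1$, we have $0\le H_t\le1$.

We define weights $w_t$ recursively, and write $\overline W_t=\prod_{i\le t}w_i(Y_i)$. Call step $t$ *active* if $\overline W_{t-1}<2/\alpha$. Set
$$
w_t=\frac{1-r+rh_t}{1-rH_t}\ \text{ at active steps},\qquad w_t\equiv1\ \text{ at the others}.
$$
The active steps form an initial segment, and $\int w_t\,dP_{0t}=1$.

Keep $Y'_t=Y_t$ with probability $\min\{1,1/w_t(Y_t)\}$. Otherwise, draw $Y_t'$ from the law proportional to $(1-w_t)_+\,dP_{0t}$. The output is $Y'$ and $W=\overline W_T$. Let $\mathcal G_t$ be generated by $(Y_i,Y_i')_{i\le t}$.

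*This is a dilution.* We have $\int(w_t-1)_+\,dP_{0t}=\int(1-w_t)_+\,dP_{0t}$. Hence, for $g\ge0$,
$$
\mathbb E_0[w_t(Y_t)g(Y_t')\mid\mathcal G_{t-1}]=\int\{\min(w_t,1)+(1-w_t)_+\}\,g\,dP_{0t}=\int g\,dP_{0t}.
$$
Applying this for $t=T,\dots,1$ gives (3.1).

*Bounds on the weights.* At an active step, $1-r+rh_t\ge h_t^r$ and $(1-rH_t)^{-1}\ge e^{rH_t}$. So if step $t$ is active,
$$
\overline W_t\ge(M_t/M_0)^{r/2}\exp\Big(r\sum_{i\le t}H_i\Big). \tag{A.5}
$$
We always have $M_t/M_0\ge1/2$, and on $R$ we have $M_T/M_0\ge e^\Lambda$. If some step is inactive, then $W\ge2/\alpha$. It follows that
$$
W\ge2^{-r/2}\ \text{ always},\qquad W\ge2/\alpha\ \text{ on }R. \tag{A.6}
$$

Next apply (A.5) just before the last active step, and use $H_t\le1$ for that step. This gives
$$
r\sum_{t\text{ active}}H_t\le\ell+\frac r2\log2+r\le2\ell ,
$$
where the last inequality uses $r\le1/2$ and $\ell\ge\log2$. At an active step,
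$$
\int(w_t-1)^2\,dP_{0t}=\frac{r^2\{1-(1-H_t)^2\}}{(1-rH_t)^2}\le8r^2H_t .
$$
Therefore, for every data set,
$$
\sum_{t=1}^T\int(w_t-1)^2\,dP_{0t}\le16r\ell=32\ell^2/\Lambda. \tag{A.7}
$$

*The dilution barely changes any $P\in\mathcal P_\Gamma$.* Let $p_t=dP_t/dP_{0t}$. Under $P$, the observation $Y_t$ is independent of $\mathcal G_{t-1}$. So the density of $Y_t'$ given $\mathcal G_{t-1}$ is
$$
p_t'=\frac{p_t}{\max(w_t,1)}+\kappa_t(1-w_t)_+,\qquad
\kappa_t=\frac{\int p_t\,(w_t-1)_+\,w_t^{-1}\,dP_{0t}}{\int(w_t-1)_+\,dP_{0t}}\le\Gamma ,
$$
with $0/0=0$. Hence $|p_t'-p_t|\le\Gamma|w_t-1|$, and
$$
\mathrm{KL}(p'_t\,\|\,p_t)\le\int\frac{(p_t'-p_t)^2}{p_t}\,dP_{0t}\le\Gamma^3\int(w_t-1)^2\,dP_{0t}.
$$

Let $P'$ be the law of $Y'$ under $P$. The density of $Y_t'$ given $Y'_1,\dots,Y'_{t-1}$ is a conditional average of $p_t'$. The chain rule, convexity of relative entropy and (A.7) give
$$
\mathrm{KL}(P'\,\|\,P)\le\sum_t\mathbb E_P\,\mathrm{KL}(p_t'\,\|\,p_t)\le32\Gamma^3\ell^2/\Lambda .
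$$
By Pinsker's inequality, the quantity $\delta$ in Proposition 1 is at most $4\Gamma^{3/2}\ell/\sqrt\Lambda$.

*Conclusion.* We have $N-1\le2/r$. So (A.6) gives $W_1\cdots W_k\ge1/\alpha$ on $R$ for every $k\le N$. By Proposition 1, the test has selective level $\alpha$, and
$$
\mathrm{Loss}_P\le\frac{4\Gamma^{3/2}\ell}{\sqrt\Lambda}+\frac\ell\Lambda\le\frac{5\Gamma^{3/2}\ell}{\sqrt\Lambda}.\qquad\square
$$

### A.8 Proof of Proposition 4

Let $t=\sqrt{2\log n}$. Under $c=\mu e_i$, the probability of $R$ is at most $\Phi(t-\mu)=q$. Under $c=0$, it equals $\Phi(t)^n\to1$.

On $R$, the average of the $n$ null densities with respect to $\mathbb P_0$ equals
$$
\bar L=\frac1n\sum_{i=1}^ne^{\mu Y_i-\mu^2/2}\,1(Y_i\le t).
$$
We use the classical truncated second moment calculation (Ingster and Suslina, 2003). We have $\mathbb E_0\bar L=\Phi(t-\mu)=q$. Since $\bar\Phi(x)\le\varphi(x)/x$,
$$
\mathrm{Var}_0(\bar L)\le\frac{e^{\mu^2}}{n}\,\bar\Phi(2\mu-t)\le\frac{e^{-x_q^2}}{\sqrt{2\pi}\,(t+2x_q)}\to0 .
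$$
Averaging the selective level constraint over the null means gives $\mathbb E_0[\bar L\,1_R(\psi-\alpha)]\le0$. Therefore
$$
q\,\mathbb E_0[1_R(\psi-\alpha)]\le\mathbb E_0|\bar L-q|\to0 .
$$
Dividing by $q\,\mathbb P_0(Y\in R)$ shows that the conditional power is at most $\alpha+o(1)$. $\square$
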